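# Gradient-Type Learning of Sparse Halfspaces with Malicious Noise: Near-Optimal Lower Bounds and a Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Zhang learn $s$-sparse halfspaces in $\mathbb R^d$ to error $\epsilon$ under malicious noise of rate $\eta=\Omega(\epsilon)$. Their algorithm solves semidefinite programs, and they ask whether one resembling stochastic gradient descent can do comparably well. We give an unconditional negative answer in a broad model of such algorithms. Each attribute may be processed arbitrarily, but attributes interact only through aggregated numbers such as inner products, and we count the aggregated bits.

For constant $\epsilon$, $\tilde O(s)$ bits suffice under label noise, and under malicious noise of rate slightly below $\epsilon/\sqrt s$. Above that rate the cost is at least $d/\mathrm{poly}(s)$, whatever the sample size. At $\eta=\Theta(\epsilon)$ it is $\tilde\Theta(d)$. Our main theorem shows that attribute efficiency raises the cost further, to $s^{1-o(1)}d$, which is essentially the cost of announcing the whole sample. The main tool is a new multiparty correlation inequality for distributions that match moments.

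## 1 Introduction

This paper studies how simply a sparse halfspace can be learned when both instances and labels are corrupted. In the malicious noise model [Val85, KL93], each example is replaced by an arbitrary one with probability $\eta$. For isotropic log-concave distributions, Shen and Zhang [SZ20] tolerate $\eta=\Omega(\epsilon)$ with $\tilde O(s^2/\epsilon)$ examples and $\tilde O(s)$ labels. Throughout, $\tilde O$ hides powers of $\log(d/\epsilon)$.

Their outlier removal step optimizes over $d\times d$ matrices. They close by asking for faster algorithms, in the style of stochastic gradient descent, with comparable guarantees. When only labels are corrupted, such an algorithm exists: Shen [She21] needs just $\tilde O(s)$ steps of mirror descent.

We show that malicious noise is different. A gradient method treats each attribute separately, except when it computes a margin or a norm. We allow unlimited time and memory for each attribute, reveal all labels, and count only the bits in these aggregated quantities. We call such learners *attribute-wise* and the count their *cost*.

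### 1.1 Main results

Precise statements are given in Theorems 8–10.

**Theorem 1 (Informal).** *Fix a small $\epsilon>0$, and let $s\to\infty$ with $d=s^{\omega(1)}$ and $\log d=s^{o(1)}$. The least cost of an attribute-wise learner is as follows.*

| Malicious noise rate | Number of examples | Cost in bits |
|---|---|---|
| $\eta\le c\epsilon/(\sqrt s\log d)$ | $\tilde O(s)$ | $\tilde O(s)$ |
| $\eta\ge C\epsilon/\sqrt s$ | unlimited | $\Omega(d/s^3)$ |
| small constant | unlimited | $\tilde\Theta(d)$ |
| small constant | $\mathrm{poly}(s)$ | $s^{1\pm o(1)}d$ |

The first two rows locate the noise tolerance of low-cost learners at $\epsilon/\sqrt s$, up to a logarithm. The last two show that, for these learners, using sparsity to save examples multiplies the cost by nearly $s$.

In particular, a gradient method with the guarantees of [SZ20] and logarithmic word length must compute $s^{1-o(1)}d$ inner products or norms. The lower bounds hold for the uniform distribution on a cube and a fixed distribution of dirty examples.

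### 1.2 Related works

Awasthi, Balcan and Long [ABL17] first achieved $\eta=\Omega(\epsilon)$ for log-concave distributions. For robust sparse mean estimation, statistical query bounds [DKS17] and average-case reductions [BB20] indicate that polynomial-time algorithms need about $s^2$ examples. Pensia [Pen24] gave an algorithm for that problem with running time subquadratic in $d$. Celentano, Montanari and Wu [CMW20] bound the error of general first-order methods after a constant number of iterations.

Memory lower bounds for related problems divide the data by examples [DS18, GHPS26, PGVSV26]. The closest in form is that of [PGVSV26]. It shows that one-pass detection of an $s$-sparse non-Gaussian direction from $N$ examples needs $\Omega(ds/N^{2/m})$ bits, for suitable instances matching $2m-1$ moments. Our learners have unlimited memory and passes, so these bounds do not apply to them.

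When the data are divided by attributes, testing a correlation of size $\tau$ costs $\Theta(1/\tau^2)$ bits for two scalars [HLPS19], and $\Theta(d/\tau^2)$ bits for a scalar and a vector [ST20]. Tan and Han [TH26] study sparse covariance estimation in this setting. The two testing bounds are at most linear in $d$ at constant correlation, and they hold for every sample size. By the third row of the table, no argument that ignores the sample size can prove the fourth.

Our proof is a corruption bound [Raz92]. Its closest antecedent is the two-party Gaussian correlation inequality of Chakrabarti and Regev for Gap-Hamming-Distance [CR12]. They use symmetry to cancel a first-order term. We use matched moments to cancel every fixed order, for many columns with unequal entropy deficits. Hiding a signal by matching moments with dirty examples follows [DKS17].

**Roadmap.** Section 2 defines the model and Section 3 constructs the hard instances. Section 4 states the theorems and derives the lower bounds. Section 5 concludes, and the appendix contains the remaining proofs.

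## 2 Preliminaries

The target is an $s$-sparse vector $w^*$. A clean example is $(x,\operatorname{sign}(w^*\cdot x))$, where $x$ is drawn from an isotropic log-concave distribution $D$. Each example is independently replaced, with probability $\eta$, by a dirty one chosen by an adversary. Let
$$\operatorname{err}(w)=\Pr_{x\sim D}[\operatorname{sign}(w\cdot x)\ne\operatorname{sign}(w^*\cdot x)].$$
A learner *succeeds* if, for every $D$, target and adversary, it outputs $\hat w$ with $\operatorname{err}(\hat w)\le\epsilon$ with probability at least $2/3$. The output need not be sparse. The $N$ instances form the rows of a matrix.

**Definition 2.** An *attribute-wise learner* has one processor for each attribute. Processor $j$ knows column $j$, all labels and a public random string, and it remembers everything it sees.

The processors communicate in *sweeps*. In a sweep of width $b$, a $b$-bit register visits the processors in order. Each may overwrite it arbitrarily, and its final content is announced to all. At the end, processor $j$ outputs $\hat w_j$. The *cost* is the worst-case total width of the sweeps.

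An inner product, norm or maximum computed with a $b$-bit accumulator costs $b$. Once the margins are announced, gradients and all coordinatewise operations are free. The model therefore includes stochastic gradient descent, Winnow, the $p$-norm Perceptron, Adam, iterative thresholding, coordinatewise trimmed gradients and power iteration.

**Lemma 3.** *If $G$ parties hold consecutive intervals of columns and all know the labels, they can simulate a learner of cost $B$ by writing $GB$ bits on a blackboard.*

*Proof.* In each sweep, every party writes down the register as it leaves its interval. ∎

Let $\mathbb I=[-\sqrt3,\sqrt3]$. The uniform distribution on $\mathbb I^d$ is isotropic log-concave, and it is the clean marginal in all our lower bounds. Densities and integrals on $\mathbb I^n$ refer to the uniform probability measure, and $\mathrm{KL}(f)=\int f\ln f$. Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants. The standard results that we use are collected in Lemma 13.

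## 3 Main Construction

### 3.1 Overview

Call the first attribute $x_0$. Divide the others into $m\le s-1$ consecutive blocks of size $q=\lfloor (d-1)/m\rfloor$. Leftover attributes are irrelevant.

Choose one *planted* attribute $j_r$ in each block, and call its value $z_r$. The target is
$$w^*=e_0+\frac{\beta}{\sqrt m}\sum_{r=1}^m e_{j_r},\qquad \beta=4c_2\epsilon\le1,$$
where $c_2\ge1$ is the constant of Lemma 13(1). Put $u=x_0/\beta$ and $a=\sum_r z_r/\sqrt m$.

Let $\mu_0$ be the product of the uniform law of $(x_0,z)$ and counting measure on $y\in\{\pm1\}$. With respect to $\mu_0$, clean examples have density
$$p_0=\mathbf 1[y(u+a)>0].$$
If $p\ge p_0$ has mass at most $1+\eta$, then its normalization is a legal noisy distribution. All other attributes will be independent and uniform, in dirty examples as well as clean ones.

**Lemma 4.** *Let $\hat j_r$ maximize $\hat w_j$ over block $r$. If $\operatorname{err}(\hat w)\le\epsilon$, then $\hat j_r=j_r$ for at least $m/2$ blocks.*

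*Proof.* Rescale $\hat w$ to have norm $\|w^*\|\le2$. Then $\|\hat w-w^*\|\le2c_2\epsilon=\beta/2$. Each wrong block contributes at least $\beta^2/(2m)$ to the squared distance. ∎

We will distribute the blocks among several parties and reveal $(x_0,y)$ to all of them. The dirty examples will make each party's data uniform and independent of $(x_0,y)$.

### 3.2 One block per party

**Lemma 5.** *There is a noisy distribution of rate at most $2\beta/\sqrt m$ under which each single $z_r$ is uniform conditionally on $(x_0,y)$.*

*Proof.* Fix $(u,y)$ and take expectations over uniform $z$. Let
$$h(z_1)=\mathbb E[p_0\mid z_1]-\mathbb Ep_0,\qquad H=\Pr\Big[\Big|u+\sum_{r\ge2}z_r/\sqrt m\Big|\le\sqrt{3/m}\Big].$$
The value of $z_1$ can affect $p_0$ only on the displayed event, so $|h|\le H$. Define
$$p=p_0+H\prod_{r=1}^m\big(1-h(z_r)/H\big),$$
omitting the second term if $H=0$. Then $p\ge p_0$, and $\mathbb E[p\mid z_r]=\mathbb Ep_0+H$ does not depend on $z_r$.

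The Lebesgue integral of $H$ over $u$ is $2\sqrt{3/m}$, and $u$ has Lebesgue density at most $\beta/(2\sqrt3)$. Summing over both labels, the added mass is at most $2\beta/\sqrt m$. ∎

### 3.3 Many blocks per party

**Hyper-parameter setting.** For the main theorem we work along a sequence with $s\to\infty$ and $d=s^{\omega(1)}$. Set
$$\ell=\ln s,\qquad G=\lceil\ell^4\rceil,\qquad k=\lfloor(s-1)/G\rfloor,\qquad m=Gk.$$
Each of the $G$ parties holds $k$ consecutive blocks, and $q=s^{\omega(1)}$.

A quantity is *negligible*, written $\mathrm{negl}$, if it is $s^{-\omega(1)}$. Asymptotic bounds are uniform over rows, columns and histories. They may depend on parameters declared to be fixed.

For $z\in\mathbb I^m$, let $S\in\mathbb R^G$ be the vector whose $g$-th entry is the sum of party $g$'s coordinates.

**Definition 6.** A probability density on $\mathbb I^m$ is *admissible* if it has the form $\lambda(S)$ for a smooth function $\lambda$ on $\mathbb R^G$, and:

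1. $s^{-o(1)}\le\lambda\le s^{o(1)}$;
2. partial derivatives of each fixed order $i$ are bounded by $s^{-i/2+o(1)}$;
3. the $k$ coordinates of each party are jointly uniform.

**Lemma 7.** *Fix $\alpha>0$. There is a distribution of $(x_0,y,z)$ with the following properties.*

1. *It is within total variation distance $\epsilon\cdot\mathrm{negl}$ of a noisy distribution of rate $\alpha\epsilon$.*
2. *The event $|u|\le\ell$ has probability $O(\epsilon\ell)$.*
3. *Given $(x_0,y)$, the law of $z$ is admissible if $|u|\le\ell$, and uniform otherwise.*

The proof, in Appendix B, smooths the construction of Lemma 5.

### 3.4 Why a natural argument stops at $d$

This subsection is only motivation. Suppose a protocol reveals $W$ bits about each column. A planted column has squared correlation about $1/s$ with the other planted columns. A hybrid argument therefore loses about $W/s$ per column, and $W$ in total. It stops at $W\approx1$, whereas we need $W\approx s$.

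Two observations recover the missing factor.

First, each block has far more columns than there are informative rows. A random column therefore has almost exactly the uniform moments, even given the transcript. This lowers the loss per column to an arbitrarily high power of $W/s$.

Second, the protocol may reveal much more than $s$ bits about some columns. We plant columns in decreasing order of the revealed information $W_r$. The $r$-th column has squared correlation only about $r/s^2$ with its predecessors, and $rW_r\le\sum_iW_i$. So it is enough that $\sum_iW_i\ll s^2$.

## 4 Lower and Upper Bounds

Our main theorem is the following.

**Theorem 8.** *For all $\alpha,\gamma>0$ and $A\ge1$ there is $C_0$ such that the following holds. Let $s\ge C_0$, $d\ge s^{C_0}$, $\epsilon\le c$ and $\eta\ge\alpha\epsilon$. Every successful attribute-wise learner that uses at most $s^A/\epsilon$ examples has cost at least $s^{1-\gamma}d$.*

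Without a limit on the sample size, the cost is still linear in $d$.

**Theorem 9.** *Let $\epsilon\le c$ and $C\epsilon/\sqrt s\le\eta\le\epsilon$. Every successful attribute-wise learner has cost at least $c(\eta/\epsilon)^6d-O(\log d)$.*

For constant $\epsilon$ and small constant $\eta$, both bounds are nearly attained. The threshold $\epsilon/\sqrt s$ is tight up to a logarithm for every $\epsilon$.

**Theorem 10.** *Let $d\ge4s$. Successful attribute-wise learners exist with the following parameters.*

1. *If $\eta\le c\epsilon/(\sqrt s\log(d/\epsilon))$, the sample size and cost are $\tilde O(s/\epsilon)$. The same holds under i.i.d. adversarial label noise with $\eta\log(1/\eta)\le c\epsilon$.*
2. *If $\eta\le c\epsilon^2$, the sample size and cost are $\tilde O(d/\epsilon^2)$.*
3. *If $\eta\le c\epsilon$, the sample size is $\tilde O(s/\epsilon)$ and the cost is $\tilde O(sd/\epsilon)$.*

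Theorem 10 combines known techniques and is proved in Appendix E. Its third learner uses exhaustive search, which the model permits.

### 4.1 Unlimited samples

*Proof of Theorem 9.* Take $m=\lceil(2\beta/\eta)^2\rceil$, so that $4\le m\le s-1$. We reduce from the disjointness problem of Lemma 13(2), in which party $r$ holds a set $A_r\subseteq[q]$.

For each row, the parties publicly draw $(x_0,y)$ from the distribution of Lemma 5. For each $i\in[q]$, they also publicly draw an independent vector $Z^{(i)}$ from the conditional law of $z$. Party $r$ sets the $i$-th attribute of its block to $Z^{(i)}_r$ if $i\in A_r$, and to a fresh uniform value otherwise.

The parties simulate the learner. Each then announces $\hat j_r$ and whether it lies in $A_r$. They accept if two of them announce the same index and both hold it.

They never accept pairwise disjoint sets. Suppose instead that there is a common element $i^*$. Every other $Z^{(i)}$ is used by at most one party, so it contributes an independent uniform attribute. The data are therefore exactly a noisy sample with $j_r=i^*$ for all $r$. By Lemma 4, the parties accept with probability at least $2/3$.

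Hence the cost $B$ satisfies $m(B+O(\log d))=\Omega(q/m)$, which proves the theorem. ∎

### 4.2 A correlation inequality

Let $n=s^{O(1)}$, and let $\lambda_1,\dots,\lambda_n$ be admissible. For columns $z_1,\dots,z_m\in\mathbb I^n$, define
$$\Lambda(z)=\prod_{t=1}^n\lambda_t(S_t),$$
where $S_t$ is the vector of party sums in row $t$.

For nonnegative functions $f,f'$ on $\mathbb I^n$ of bounded mass, write $f\approx f'$ if their moments of each fixed degree differ negligibly. Equivalently, there is a sequence $L\to\infty$ such that
$$\Big|\int(f-f')\chi\Big|\le s^{-L}\quad\text{for all monomials $\chi$ of degree at most $L$.}$$
When $f\approx f'$ is used as an event, we mean this inequality for one suitable sequence $L$.

**Proposition 11.** *Fix $\gamma\in(0,1)$. Let $z_1,\dots,z_m$ be random columns, listed in any order, with different parties independent. Let $f_r$ be the conditional density of $z_r$ given the earlier columns of its own party. Suppose that, for every history, $f_r\approx1$ and $f_r\le e^{W_r}$, where*
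$$W_1\ge\dots\ge W_m\ge1,\qquad \sum_rW_r\le s^{2-\gamma}.$$
*Then $\mathbb E\Lambda(z)\ge1-o(1)$.*

The proof is in Appendix C.

### 4.3 Short protocols miss every planted attribute

**Proposition 12.** *Fix $\gamma\in(0,1/2]$. Choose each $j_r$ uniformly in its block. Give the planted columns the joint density $\Lambda$, and let all other columns be independent and uniform on $\mathbb I^n$. Suppose the $G$ parties write at most $s^{2-\gamma}q$ bits, ending with guesses $\hat j_1,\dots,\hat j_m$. Then, with probability $1-o(1)$, every guess is wrong.*

Appendix D proves this by decomposing a typical transcript into pieces that satisfy Proposition 11.

### 4.4 Proof of Theorem 8

It suffices to prove the bound $s^{1-2\gamma}d$ for $\gamma\le1/2$. If no $C_0$ works, there is a sequence of counterexamples with $s\to\infty$ and $d=s^{\omega(1)}$.

Choose the planted attributes uniformly, and run the learner on the distribution of Lemma 7. Since $N\le s^A/\epsilon$, its output has error at most $\epsilon$ with probability at least $2/3-o(1)$.

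Condition on $(x_0,y)$ in every row. These values are independent of the planted positions. By Markov's inequality, with probability $1-o(1)$ at most $n=\lceil s^{A+1}\rceil$ rows have $|u|\le\ell$. The remaining rows are uniform and can be treated as private coins. Add uniform rows, if necessary, to reach exactly $n$.

By Lemma 3, simulating the learner and announcing the indices of Lemma 4 takes at most
$$Gs^{1-2\gamma}d+m\lceil\log_2q\rceil\le s^{2-\gamma}q$$
bits. Proposition 12 says that all these indices are wrong with probability $1-o(1)$. This contradicts Lemma 4. ∎

## 5 Conclusion and Open Questions

We have shown that learners which combine attributes through few aggregated numbers tolerate malicious noise only up to about $\epsilon/\sqrt s$. To match the guarantees of [SZ20], they must aggregate nearly $sd$ bits.

These are not running-time bounds for arbitrary programs. A program can read the whole sample in time $Nd$, and fast correlation search as in [Pen24] is not ruled out.

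Two questions remain. First, how does the cost fall from $sd$ to $d$ as the sample size grows to $d$? Second, we have not optimized the dependence on $\eta/\epsilon$. We conjecture that, above the threshold, the attribute-efficient cost is about $(\eta/\epsilon)^2sd$.

## Appendix A: Standard Results

**Lemma 13.**

1. *[LV07, BL13, KLT09] Under an isotropic log-concave distribution, the angle between $w$ and $w^*$ lies between $c_1\operatorname{err}(w)$ and $c_2\operatorname{err}(w)$, for absolute constants $c_1,c_2>0$. One-dimensional marginals have Lebesgue density at most $1$ and satisfy $\Pr[|x|>t]\le e^{1-t}$. Marginals of dimension at most three have Lebesgue density at most $Ce^{-c\|x\|}$.*
2. *[Gro09] Suppose $m$ parties hold subsets of $[q]$ that are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Deciding which, with error at most $1/3$, takes $\Omega(q/m)$ blackboard bits.*
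3. *[Led01, Ch. 5] Consider a product of probability measures on cubes $\mathbb I^j$, each with density in $[1/\Gamma,\Gamma]$. The points at distance more than $t$ from a set of measure at least $1/2$ have measure at most $2e^{-ct^2/\Gamma^2}$. This is the log-Sobolev inequality with bounded perturbation and tensorization.*
4. *[Led01, Ch. 6] If $K$ is a product of densities on $\mathbb I$ with values in $[1/2,3/2]$, then every density $f$ has a coupling with $K$ of mean squared distance at most $C\,\mathrm{KL}(f\|K)$. This is Talagrand's transport inequality, since $K$ is a Lipschitz image of a Gaussian.*
5. *[Bec75] For $p\ge2$,*
$$\big(\tfrac12|a+b|^p+\tfrac12|a-b|^p\big)^{2/p}\le a^2+(p-1)b^2.$$
*A tensor product of $L^2\to L^p$ contractions is a contraction.*
6. *[Bou91] Polynomials of degree at most $L$ on $\mathbb I^n$ satisfy $\|P\|_p\le C_{L,p}\|P\|_2$, where $C_{L,p}$ does not depend on $n$.*
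7. *[SL18] Let $\mathcal H_{s'}$ keep the $s'\ge s$ entries of largest magnitude. For $s$-sparse $w^*$,*
$$\|\mathcal H_{s'}(v)-w^*\|\le(1+\sqrt{s/s'})\|v-w^*\|.$$
8. *[Bha97, Ch. IX] If $0\preceq M'\preceq M$ and $j\ge1$ is an integer, the Lieb–Thirring inequality gives*
$$\operatorname{tr}(M'M^j)\ge\operatorname{tr}\big[(M'^{1/(2j)}MM'^{1/(2j)})^j\big]\ge\operatorname{tr}M'^{\,j+1}.$$

## Appendix B: Proof of Lemma 7

Fix a smooth odd nondecreasing function $\mathrm{cl}$ that is the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $|\mathrm{cl}(x)|\le|x|$. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $\sigma\in(0,1)$ be a constant depending on $\alpha$.

**Construction.** For $|u|>\ell$, put $p=\mathbf 1[yu>0]$. Now fix $(u,y)$ with $|u|\le\ell$, and take expectations over uniform $z$. Define
$$b_g=\frac{\mathrm{cl}(\ell S_g/\sqrt m)}{\ell},\qquad p_1=\phi\Big(\frac{y(u+\sum_gb_g)}{\sigma}\Big),$$
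$$H=\frac{\sigma}{1+u^2},\qquad \zeta_g=\frac{\mathbb E[p_1\mid b_g]-\mathbb Ep_1}{H}.$$
The $b_g$ are independent and centered, with $|b_g|\le2/\ell$ and variance at most $1/G$.

The derivative of $\mathbb E[p_1\mid b_g]$ in $b_g$ is bounded by
$$\frac C\sigma\Pr\Big[\Big|u+\sum_hb_h\Big|\le\sigma\ \Big|\ b_g\Big]\le\frac{C'H}{\sigma^2},$$
by Chebyshev's inequality. Thus $\zeta_g$ is a centered $O(1)$-Lipschitz function of $b_g$. In particular, $|\zeta_g|\le1/2$ for large $s$, and $\mathbb E\zeta_g^2=O(1/G)$.

Put
$$\Xi=\prod_g(1-\zeta_g),\qquad \tilde\Xi=G^2\,\mathrm{cl}(\Xi/G^2),\qquad E_g=\mathbb E[\Xi-\tilde\Xi\mid S_g].$$
Then $0\le E_g\le\mathbb E[\Xi^2\mid S_g]/G^2=O(G^{-2})$. Finally, define
$$p=p_1+H\Big(1+\tilde\Xi+\sum_gE_g\Big).$$
The second term has mean at most $3H$. The required distribution is the normalization of $p\,\mu_0$.

**Admissibility.** We have $\mathbb E[\tilde\Xi\mid S_g]=1-\zeta_g-E_g$. The terms depending on $S_g$ therefore cancel in $\mathbb E[p\mid S_g]$, which gives uniform party marginals. Also,
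$$\sigma/(1+\ell^2)\le p\le O(G^2).$$

Derivatives of $p_1$ and $\zeta_g$ of any fixed order in the variables $b_h$ are $\ell^{O(1)}$. The same holds for $\tilde\Xi$, because it is the function $t\mapsto G^2\mathrm{cl}(e^t/G^2)$, whose derivatives are $O(G^2)$, evaluated at $\sum_g\ln(1-\zeta_g)$. It then holds for $E_g=1-\zeta_g-\mathbb E[\tilde\Xi\mid S_g]$.

The $i$-th derivative of $b_g$ in $S_g$ is $O(\ell^im^{-i/2})$. The chain rule gives the bounds in Definition 6.

**Noise rate.** Consider the exceptional set on which either

- $|u|\le\ell$ and some $|S_g|>\sqrt m/\ell$, or
- $\ell<|u|\le|a|$.

The Lebesgue density of $u$ is at most $\beta$. By Hoeffding's inequality, this set has $\mu_0$-measure $\beta\cdot\mathrm{negl}$.

Outside it we have $p\ge p_0$. If also $|u|\le\ell$, then $p_1-p_0\le\mathbf 1[|u+a|\le\sigma]$. Since $\int H\,d\mu_0\le C\sigma\beta$, it follows that
$$\int(p-p_0)_+\,d\mu_0\le C'\sigma\beta,\qquad \int(p_0-p)_+\,d\mu_0\le\beta\cdot\mathrm{negl}.$$
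For small $\sigma$, the normalization of $\max(p,p_0)$ is therefore a noisy distribution of rate $\alpha\epsilon$, at the claimed distance from ours.

Finally, $\mathbb Ep=O(1)$ for every $(u,y)$, so $\Pr[|u|\le\ell]=O(\beta\ell)$. ∎

## Appendix C: Proof of Proposition 11

Call a function on $\mathbb I^n$ *almost polynomial* if, for each fixed $j$, it is uniformly within $s^{-j}$ of a polynomial of degree $O(1)$ with coefficients $s^{O(1)}$. This class is closed under products of $O(1)$ factors and sums of $s^{O(1)}$ terms. If $f\approx f'$ and $F$ is almost polynomial, then $\int(f-f')F$ is negligible.

### C.1 Conditional densities

Let $\lambda_{t,r}(S)$ be the average of $\lambda_t(S+S')$, where $S'$ is the vector of party sums of independent uniform entries in positions $r+1,\dots,m$. This is the density, under $\Lambda$, of the first $r$ entries of row $t$. It obeys the same bounds as $\lambda_t$.

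If column $r$ belongs to party $g$, define
$$1+\psi_{t,r}(S_t,x)=\frac{\lambda_{t,r}(S_t+xe_g)}{\lambda_{t,r-1}(S_t)},\qquad K_r(x\mid S)=\prod_{t=1}^n\big(1+\psi_{t,r}(S_t,x_t)\big).$$
In the second formula $x\in\mathbb I^n$ and $S\in\mathbb R^{n\times G}$. Write $S(v)$ for the party sums of a list $v$ of columns. Then
$$\Lambda(z)=\prod_rK_r\big(z_r\mid S(z_{<r})\big).$$

The denominator above is the average of the numerator over $x$. Hence $\int\psi_{t,r}\,dx=0$, and Definition 6 gives
$$|\psi_{t,r}|\le s^{-1/2+o(1)},\qquad |\partial_x^i\psi_{t,r}|\le s^{-i/2+o(1)},\qquad \|\nabla_S\psi_{t,r}\|\le s^{-1+o(1)}.\tag{C.1}$$
For the last bound, note that $\lambda_{t,r}(S_t+xe_g)-\lambda_{t,r-1}(S_t)$ is controlled by first derivatives of $\lambda_t$, and its gradient by second derivatives. By Taylor's theorem, $\psi_{t,r}$ and $\ln(1+\psi_{t,r})$ are almost polynomial in $x$.

**Lemma 14.** *Fix $\theta>0$ and suppose $\|S-S'\|=O(s^{1-\theta})$. Then*
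$$U=\ln\frac{K_r(\cdot\mid S)}{K_r(\cdot\mid S')}$$
*is almost polynomial. Under either of the two densities, its $L^p$ norm is at most $s^{-\theta+o(1)}$ for each fixed $p$.*

*Proof.* Write $U=\sum_tU_t(x_t)$. By (C.1), $\sum_t\|U_t\|_\infty^2\le s^{-2\theta+o(1)}$. Under either density the terms are independent, and one of $\mathbb Ee^{\pm U_t}$ equals $1$. Thus $|\mathbb EU_t|=O(\|U_t\|_\infty^2)$. Hoeffding's inequality finishes the proof. ∎

### C.2 Tilting preserves matched moments

The next proof adapts the hypercontractive argument for level inequalities [KKL88].

**Lemma 15.** *Let $f\approx1$ be a probability density with $f\le e^W$, where $W\ge1$. Let $\psi_1,\dots,\psi_n:\mathbb I\to[-\frac12,\frac12]$ be independent random functions that are uniformly almost polynomial and satisfy*
$$\int\psi_t=0,\qquad \mathbb E\psi_t(x)=0,\qquad \mathbb E\psi_t(x)^2\le\mu^2\quad\text{for all }x.$$
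*Put $K(x)=\prod_t(1+\psi_t(x_t))$. If $\mu^2W\le s^{-\Omega(1)}$, then $fK\approx K$ with probability at least $1/2$.*

*Proof.* Fix a monomial $\chi$ of bounded degree, involving a set $T$ of rows. Condition on $\psi_t$ for $t\in T$.

Let $F$ be the result of integrating $(f-1)\chi\prod_{t\in T}(1+\psi_t)$ over those rows. Put $p=W+1$, with conjugate exponent $p'$. Since $\|f\|_{p'}\le e^{W/p}\le e$, we have $\|F\|_{p'}=O(1)$.

Expand
$$\int(f-1)\chi K=\sum_{j\ge0}Y_j,\qquad Y_j=\sum_{\substack{V\subseteq[n]\setminus T\\|V|=j}}\int F\prod_{t\in V}\psi_t.$$
The $Y_j$ are orthogonal, because $\mathbb E\psi_t(x)=0$. For fixed $j$, $Y_j$ is the integral of $f-1$ against an almost polynomial function, so it is negligible.

To bound the other terms, put $\rho=1/(\mu\sqrt W)$. Consider the operator that sends a function $\Phi$ of $\psi_t$ to
$$x\mapsto\mathbb E\big[\Phi\cdot(1+\rho\psi_t(x))\big]=\mathbb E\Phi+\rho\operatorname{Cov}(\Phi,\psi_t(x)).$$
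The last term has mean zero in $x$ and absolute value at most $\sqrt{\operatorname{Var}\Phi/(p-1)}$. By convexity, replacing it by a random sign of that magnitude can only increase the $L^p$ norm. By Lemma 13(5), the operator is an $L^2\to L^p$ contraction, and so is the tensor product over $t\notin T$.

The adjoint of this product sends $F$ to $\sum_j\rho^jY_j$. Therefore $\sum_j\rho^{2j}\mathbb EY_j^2=O(1)$, and for every fixed $L$,
$$\sum_{j>L}\mathbb EY_j^2=O\big((\mu^2W)^L\big).$$
It follows that $\mathbb E(\int(f-1)\chi K)^2$ is negligible.

Apply Markov's inequality to the $s^{O(1)}$ monomials of each fixed degree, and let the degree tend to infinity slowly. ∎

**Lemma 16.** *Suppose that $fK_r(\cdot\mid S')\approx K_r(\cdot\mid S')$ and $\|S-S'\|\le s^{1-\Omega(1)}$. Then there is a probability density $\tilde f$ with*
$$\tilde f\le(1+\mathrm{negl})\,fK_r(\cdot\mid S),\qquad \tilde f\approx K_r(\cdot\mid S).$$

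*Proof.* Write $K,K'$ for the two kernels, so that $K=e^UK'$. Let $P_L$ be the Taylor polynomial of the exponential of degree $2L-1$. For all real $U$,
$$\big|e^U\mathbf 1[|U|\le1]-P_L(U)\big|\le eU^{2L}.$$
Both $P_L(U)$ and $U^{2L}$ are almost polynomial. For a monomial $\chi$ of fixed degree, the hypothesis and Lemma 14 give
$$\Big|\int(f-1)\chi K\,\mathbf 1[|U|\le1]\Big|\le\mathrm{negl}+O(1)\int K'U^{2L}\le s^{-\Omega(L)}.$$
Since $L$ is arbitrary, the left side is negligible.

By Lemma 14, the $K$-probability that $|U|>1$ is also negligible. Take $\tilde f$ to be the normalization of $fK\,\mathbf 1[|U|\le1]$. ∎

### C.3 Good histories

Let column $r$ belong to party $g$, and let $v$ be a list of $r-1$ columns. Call $v$ *good* if
$$f_rK_r(\cdot\mid S(v))\approx K_r(\cdot\mid S(v)).$$
Call it *nearly good* if it is within distance $s^{1/2-\gamma/10}$ of a good list with the same columns for party $g$.

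Fix party $g$'s columns arbitrarily. This fixes $f_r$. Draw the other columns of $v$ from their conditional law under $\Lambda$. By Definition 6(3), the rows are independent with densities $\lambda_{t,r-1}$, and $\mathbb E\psi_{t,r}(S_t,x)=0$ for every $x$.

The other parties' sums in a row have mean squared norm at most $rs^{o(1)}$. By (C.1), Lemma 15 applies with $\mu^2=rs^{-2+o(1)}$, because
$$\mu^2W_r\le s^{-2+o(1)}\sum_{i\le r}W_i\le s^{-\gamma+o(1)}.$$
Thus $v$ is good with probability at least $1/2$. Lemma 13(3) now gives, for every choice of party $g$'s columns,
$$\Pr[v\text{ is not nearly good}]\le2\exp\big(-s^{1-\gamma/5-o(1)}\big).\tag{C.2}$$

### C.4 The coupling

We generate columns $x_1,x_2,\dots$ together with *shadow* columns $x_1',x_2',\dots$. For each party $h$, let $v^h$ be the list that uses $x_i$ in party $h$'s positions and $x_i'$ elsewhere.

At step $r$, let $g$ be the party that owns column $r$. Put
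$$S=S(x_{<r}),\qquad S'=S(x'_{<r}),\qquad S^h=S(v^h_{<r}).$$
Note that $\|S-S^h\|\le\|S-S'\|$. Proceed as follows.

1. Abort if $\|S-S'\|>s^{1-\gamma/3}$.
2. Abort if $v^g_{<r}$ is not nearly good.
3. By Cauchy–Schwarz, $S$ is now within $2s^{1-\gamma/10}$ of the sums of a good list with the same $f_r$. Take $\tilde f$ from Lemma 16. Draw $(x_r,x_r')$ from the coupling of $\tilde f$ and $K_r(\cdot\mid S)$ given by Lemma 13(4).
4. Abort if $K_r(v^h_r\mid S)>\exp(s^{-\gamma/4})\,K_r(v^h_r\mid S^h)$ for some $h$.

The conditional density of $x_r$ is at most $(1+\mathrm{negl})f_rK_r(\cdot\mid S)$. This bound depends on the past only through $x_{<r}$. Integrating backwards from $r=m$ gives
$$\Pr[\text{no abort}]\le(1+\mathrm{negl})\int\prod_rf_rK_r=(1+\mathrm{negl})\,\mathbb E\Lambda(z).$$
It remains to show that an abort has probability $o(1)$.

*Rule 1.* We have $\mathrm{KL}(\tilde f\|K_r)\le W_r+1$, so $x_r-x_r'$ has conditional second moment $O(W_r)$. Its conditional mean is negligible, since $\tilde f\approx K_r$.

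Up to negligible drift, the stopped process $S-S'$ is therefore a martingale of total variance $O(s^{2-\gamma})$. By Doob's inequality, rule 1 is invoked with probability $O(s^{-\gamma/3})$.

*Rule 4.* The conditional law of $v^h_r$ is either $\tilde f$ or $K_r(\cdot\mid S)$. Under both, Lemma 14 bounds every fixed even moment norm of the log-ratio by $s^{-\gamma/3+o(1)}$. By Markov's inequality, rule 4 is invoked with negligible probability.

*Rule 2.* On the event that step $i$ is survived, rule 4 bounds the conditional sub-density of $v^g_i$ by
$$(1+\mathrm{negl})\exp(s^{-\gamma/4})\,K_i\big(\cdot\mid S(v^g_{<i})\big),$$
multiplied by $f_i$ if column $i$ belongs to party $g$. These bounds depend on the past only through $v^g_{<i}$.

On survival, the law of $v^g_{<r}$ is therefore at most $2\exp(s^{1-\gamma/4})$ times the following probability measure. Party $g$'s columns are drawn from the $f_i$, and the others from their conditional law under $\Lambda$. By (C.2), rule 2 is invoked at step $r$ with probability at most
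$$4\exp\big(s^{1-\gamma/4}-s^{1-\gamma/5-o(1)}\big).$$
This is negligible, and a union bound over $r$ completes the proof. ∎

## Appendix D: Proof of Proposition 12

### D.1 A change of measure

Divide $\mathbb I$ into $\kappa=ns^2$ equal cells. Moving every planted entry within its cell changes $\ln\Lambda$ by $O(nm/\kappa)=o(1)$. Resampling all entries within their cells thus changes the input law by $o(1)$ in total variation, for every choice of planted positions. So we may assume that the protocol sees only the cells. We then fix all its coins.

Consider the following *reference experiment*. Draw all columns $X_j$ uniformly, and let $\Pi$ be the transcript. Independently in each block $r$, let $z_r$ be a uniformly chosen column other than $\hat j_r$. By the definition of the planted law,
$$\Pr[\text{every guess is wrong}]=(1-1/q)^m\,\mathbb E\Lambda(z).$$
It suffices to prove $\mathbb E\Lambda(z)\ge1-o(1)$. All probabilities below refer to the reference experiment.

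Given $\Pi$, the parties' inputs are independent. Given also a party's matrix of cells, its columns $z_r$ are independent, and each is uniform within its cells. For a law $\rho$ of that matrix, write $\rho_r$ for the resulting law of $z_r$.

### D.2 Stability under conditioning

Put $R=ns^2$ and $\delta=q^{-1/10}$, so that $\delta$ is negligible. The next lemma uses an entropy increment, as in [Tao06].

**Lemma 17.** *From $\Pi$ and its own cells, each party can generate a message of entropy at most $q$ such that the following holds with probability at least $1-\delta$. Let $\rho$ be the law of its cells given $\Pi$ and the message. Then every probability measure $\rho'\le2^R\rho$ satisfies $d_{\rm TV}(\rho'_r,\rho_r)\le2\delta$ for all of that party's blocks $r$.*

*Proof.* We refine a law $\rho$ as follows. Suppose the remaining measure dominates $2^{-2R}\rho'$ for a probability measure $\rho'$ with $d_{\rm TV}(\rho'_r,\rho_r)>\delta$ for some $r$. Then split off that piece, and repeat. This leaves at most $2^{2R}$ pieces and a remainder. The party samples and announces the part to which its input belongs.

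Iterate this refinement on the conditional laws. By Pinsker's inequality, the information that a round gives about $z_r$, summed over $r$, is at least $2\delta^2$ times the probability of landing in a split-off piece. Over all rounds this information is at most $kn\ln\kappa$.

So among the first $\lceil kn\ln\kappa/\delta^3\rceil$ rounds there is one in which that probability is at most $\delta/2$. Stop after that round. The message has entropy at most $s^{O(1)}\delta^{-3}\le q$.

With probability at least $1-\delta$, the last part is a remainder with at least half of its parent's mass. Let $\rho$ be its normalization. If $\rho'\le2^R\rho$, the remainder dominates $2^{-2R}\rho'$. Since this piece was not split off, each $\rho'_r$ is within $\delta$ of the parent's marginal. The same holds for $\rho_r$, and the triangle inequality finishes the proof. ∎

Let $\Pi^+$ consist of $\Pi$ and these messages. The parties remain independent given $\Pi^+$, and $\mathrm H(\Pi^+)\le2s^{2-\gamma}q$.

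Let $F_r$ be the density of $z_r$ given $\Pi^+$. By convexity and the independence of the columns,
$$\mathbb E\sum_r\mathrm{KL}(F_r)\le\frac1{q-1}\sum_j\mathrm I(X_j;\Pi^+)\le\frac{\mathrm H(\Pi^+)}{q-1}\le3s^{2-\gamma}.$$

Now take a monomial $\chi$, scaled so that $|\chi|\le1$. Its average over a block has standard deviation at most $q^{-1/2}$. Omitting one column changes that average by at most $2/q$. Hence
$$\mathbb E\Big|\int(F_r-1)\chi\Big|\le3q^{-1/2}.$$
Since $q=s^{\omega(1)}$ and $n=s^{O(1)}$, there are at most $q^{1/8}$ monomials up to some degree tending to infinity.

By Markov's inequality, with probability $1-o(1)$ the conclusion of Lemma 17 holds for all parties, and
$$F_r\approx1\ \text{ for all }r,\qquad \sum_r\mathrm{KL}(F_r)\le s^{2-3\gamma/4}.\tag{D.1}$$
From now on we condition on such a value of $\Pi^+$.

### D.3 Splitting into bounded densities

Proposition 11 needs pointwise density bounds. Cutting a density into level sets would spoil its moments, so we correct the cut. Let $i_0=\lceil2\log_3s\rceil$.

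**Lemma 18.** *Fix $\theta>0$, and let $F\approx1$ be a probability density. There are $\varphi_1,\dots,\varphi_{i_0}\ge0$ with $\sum_i\varphi_i\le1$ such that $p_i=\int F\varphi_i=2\cdot3^{-i}$ and*
$$F\varphi_i/p_i\approx1,\qquad F\varphi_i/p_i\le e^{W(i)},\qquad W(i)=(\mathrm{KL}(F)+1)\,3^is^\theta.$$

*Proof.* Write $\mathbb E_F$ for expectation under $F$, and let $A_i=\{F>e^{W(i)/2}\}$. Since $\mathbb E_F(\ln F)_+\le\mathrm{KL}(F)+1$, the set $A_i$ has $F$-measure at most $2\cdot3^{-i}s^{-\theta}$.

Fix a degree $L$ and an even $p\ge4$ with $(2+\theta)/p<\theta$. Expanding in Legendre polynomials shows that a polynomial $P$ of degree at most $L$ has coefficients at most $n^{O(1)}\|P\|_2$. Its second and $p$-th moments under $F$ therefore equal its uniform moments up to a factor $1+\mathrm{negl}$.

Lemma 13(6) and Hölder interpolation give $\|P\|_{L^p(F)}=O(1)\,\mathbb E_F|P|$. By Hölder's inequality and $3^i\le3s^2$, for large $s$,
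$$\mathbb E_F|P|\mathbf 1_{A_i}\le\tfrac14\,3^{-i}\,\mathbb E_F|P|\le\tfrac12\,3^{-i}\,\mathbb E_F|P|\mathbf 1_{A_i^c}.$$
This holds for every fixed $L$, and hence for some $L\to\infty$.

By the Hahn–Banach theorem, there is $h_i$ with $|h_i|\le3^{-i}/2$ such that
$$\mathbb E_F\,h_iP\mathbf 1_{A_i^c}=-(1-3^{-i})\,\mathbb E_F\,P\mathbf 1_{A_i}$$
for all such $P$. Let $\pi_i=1$ on $A_i$ and $\pi_i=3^{-i}+h_i$ elsewhere, and let $\pi_0=1$. Then $\mathbb E_F\pi_iP=3^{-i}\mathbb E_FP$. Since the sets $A_i$ decrease, we also have $0\le\pi_i\le\pi_{i-1}$.

Put $\varphi_i=\pi_{i-1}-\pi_i$. The density $F\varphi_i/p_i$ has the same moments as $F$ up to degree $L$. It vanishes on $A_i$, so it is at most $3^ie^{W(i)/2}\le e^{W(i)}$. ∎

### D.4 Putting together

Apply Lemma 18 to each $F_r$ with $\theta=\gamma/8$, obtaining $\varphi_{r,i}$ and $W_r(i)$. Independently give column $r$ the *class* $i$ with probability $\varphi_{r,i}(z_r)$. With probability $1-o(1)$, the following all hold.

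- Every column receives a class $i_r$. This fails with probability at most $m3^{-i_0}\le1/s$.
- The numbers $W_r=W_r(i_r)+1$ sum to at most $s^{2-\gamma/2}$. Indeed, by (D.1) their expected sum is at most $s^{2-5\gamma/8+o(1)}$.
- Each party's vector of classes has probability at least $2^{-R/2}$. Indeed, there are only $(i_0+1)^k$ such vectors.

Condition on such classes. The parties are still independent. List the columns in decreasing order of $W_r$.

Consider column $r$ and the earlier columns of its party. Call their history *rare* if its cells have conditional probability less than $2^{-R/2}$.

Suppose the history is not rare. Before conditioning on classes, the event that specifies these cells and the party's classes other than $i_r$ has probability at least $2^{-R}$. Conditioning on it therefore gives a law $\rho'\le2^R\rho$ for the party's cells. The exact positions within the earlier cells give no further information about that matrix.

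By Lemma 17, $z_r$ then has a law within $2\delta$ of $F_r$. After conditioning also on $i_r$, its density is within $O(\delta s^2)=\mathrm{negl}$ in total variation of
$$F_r^*=F_r\varphi_{r,i_r}/p_{i_r}.$$

On rare histories, replace the conditional density by $F_r^*$. This changes the joint law by at most $m\kappa^{nm}2^{-R/2}$ in total variation. Since $\Lambda\le s^n$ and $R=ns^2$, it changes $\mathbb E\Lambda$ by $o(1)$.

Finally, let $f_r$ be the normalized minimum of the conditional density and $F_r^*$. Then $f_r\approx1$ and $f_r\le e^{W_r}$, and the conditional density is at least $(1-\mathrm{negl})f_r$. Proposition 11, with $\gamma/2$ in place of $\gamma$, shows that the conditional expectation of $\Lambda$ is at least $1-o(1)$.

Since $\Lambda\ge0$, averaging over the classes and over $\Pi^+$ gives $\mathbb E\Lambda(z)\ge1-o(1)$. ∎

## Appendix E: Proof of Theorem 10

In this appendix $\|w^*\|=1$. Parts 1 and 2 use a variant of binary iterative hard thresholding [JLBB13].

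For a unit vector $w$, put $\Delta=\|w-w^*\|$ and
$$g=\mathbb E\big[\mathbf 1[y\ne\operatorname{sign}(w\cdot x)]\,yx\big],$$
where the example is clean. Given an estimate $\hat g$, the update is
$$v=w+\tau\big(\hat g-(\hat g\cdot w)w\big),\qquad w\leftarrow\mathcal H_{s'}(v)/\|\mathcal H_{s'}(v)\|.$$

**Lemma 19.** *For suitable absolute constants $\tau$, $s'/s$ and $c$, the following holds. Start from an $s'$-sparse unit vector with $w\cdot w^*\ge0$. Suppose that in every step $\hat g=g+e+e'$, where*
$$\sqrt s\,\|e\|_\infty+\|e'\|\le c(\Delta+\epsilon).$$
*Then $\operatorname{err}(w)\le\epsilon$ after $O(\log(1/\epsilon))$ steps.*

*Proof.* We have $g\cdot w\le0$. Since $w^*\cdot x$ has density at most $1$,
$$g\cdot w^*\ge\operatorname{err}(w)^2/8=\Omega(\Delta^2).$$
Integrating the three-dimensional density bound of Lemma 13(1) over the disagreement wedge gives $\|g\|=O(\Delta)$. So while $w\cdot w^*\ge0$, the vector $v$ formed from the exact $g$ is within $(1-c')\Delta$ of $w^*$, for suitable constants $\tau,c'>0$.

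Restrict to the union of the supports of $w$, $w^*$ and $\mathcal H_{s'}(v)$. There, the estimation error adds at most $\tau(\sqrt{3s'}\|e\|_\infty+\|e'\|)$. Thresholding multiplies the distance by at most $1+\sqrt{s/s'}$.

Since $\|\mathcal H_{s'}(v)\|\ge v\cdot w=1$, normalization is a projection onto the unit ball, and it does not increase the distance. The new distance is therefore at most $(1-c'/2)\Delta+c''\epsilon$, where $c''$ can be made arbitrarily small. This preserves $\Delta\le\sqrt2$, and the lemma follows. ∎

Start from a random standard basis vector. It satisfies $w\cdot w^*\ge0$ with probability at least $3/4$. Use a fresh batch of $n$ examples in each step, and clip all entries at $\nu=C\log(d/\epsilon)$.

Regard each dirty example as replacing a hidden clean one. With probability at least $0.99$, the following hold in all batches, provided $n\ge C's\nu^3/\epsilon$ and $n=\mathrm{poly}(d/\epsilon)$.

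- No clean entry is clipped.
- At most $2\eta n+O(\nu)$ examples are dirty.
- The empirical version of $g$ on the clean batch has $\ell_\infty$ error at most $c(\Delta+\epsilon)/(4\sqrt s)$.

The last item is Bernstein's inequality, since each coordinate has variance $O(\nu^2(\Delta+\epsilon))$.

A step needs $n+1$ inner products and one sweep that selects $s'$ entries. With words of $O(\nu^2)$ bits, rounding errors are smaller than any fixed power of $\epsilon/d$. So is the probability that rounding changes the prediction on a clean example. Each step therefore costs $\tilde O(n)$.

**Part 1.** Take $n=\Theta(s\nu^3/\epsilon)$, and let $\hat g$ be the empirical mean. Dirty examples change each coordinate by $O(\nu\eta+\nu^2/n)$, so Lemma 19 applies.

Under label noise, the mean of the estimate moves by $O(\eta\log(1/\eta))$ in Euclidean norm, by the exponential tail bound. The sampling bound is unchanged, so Lemma 19 applies again.

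**Part 2.** Take $n=\Theta(d\nu^3/\epsilon^2)$. By the matrix Chernoff bound, the clean batch has second moment matrix at most $2I$. We reweight the batch with a filter in the style of [DKKLT22].

Start with weights $\omega_t=1$. Let $M=\frac1n\sum_t\omega_tx_tx_t^\top$ and $j=2\lceil\ln d\rceil$. Multiplying a vector by $M$ takes $n$ inner products.

In one round, apply $M^{j/2}$ to $O(\nu)$ public Gaussian vectors. With high probability this yields public numbers $a_t\ge0$ and $\Theta\ge1$ such that
$$\tfrac12x_t^\top M^jx_t-1\le a_t\le2x_t^\top M^jx_t+1,\qquad \tfrac12\operatorname{tr}M^j\le\Theta\le2\operatorname{tr}M^j+1.$$
Clean examples contribute at most $9\Theta$ to $\frac1n\sum_t\omega_ta_t$. While this sum exceeds $18\Theta$, multiply each positive weight by $1-a_t/\max_{i:\,\omega_i>0}a_i$. This needs no sweeps, and it removes at least as much dirty weight as clean weight.

Let $M'$ be the resulting matrix, and let $\|\cdot\|_{j+1}$ be the Schatten norm. If $\|M\|_{j+1}\ge1$, then Lemma 13(8) gives
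$$\|M'\|_{j+1}^{j+1}\le\operatorname{tr}(M'M^j)=O(1+\operatorname{tr}M^j)\le C\|M\|_{j+1}^j.$$
Thus $\ln(\|M\|_{j+1}/C)$, while positive, shrinks by a factor $j/(j+1)$ in each round. After $O(\nu^2)$ rounds, $M$ has operator norm $O(1)$.

Let $\hat g$ be the weighted empirical mean, still normalized by $n$. By Cauchy–Schwarz, the remaining dirty weight and the missing clean weight together contribute $O(\sqrt{\eta+\nu/n})$ in Euclidean norm. Lemma 19 applies, and the total cost is $\tilde O(n)$.

**Part 3.** Take a net of $s$-sparse unit vectors, of size $(d/\epsilon)^{O(s)}$, that contains a vector of error at most $\epsilon/20$ for every target. Draw $N=O(\epsilon^{-1}s\log(d/\epsilon))$ examples.

Announce all entries, clipped at $O(\log(s/\epsilon))$ and rounded to precision $\epsilon/(80\sqrt s)$. This costs $\tilde O(Nd)$. By Lemma 13(1), it changes the prediction of a fixed net vector on a clean example with probability at most $\epsilon/20$. Output the net vector with the fewest mistakes.

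Suppose $\eta\le\epsilon/20$. Conditionally on the past, the good vector errs on the next example with probability at most $3\epsilon/20$. Every net vector of error greater than $\epsilon$ errs with probability at least $0.9\epsilon$. The Chernoff bound and a union bound over the net finish the proof. ∎
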